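# Exact and Efficient Confidence Regions for Generative Models from About √n Simulations per Parameter

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Many statistical models are available only as a program: a black box turns a parameter $\theta$ and a random seed into an observation, and the likelihood cannot be evaluated. Given $n$ observations, the resampling and ranking framework studied by Novák [1] tests $\theta$ by ranking the observed sample among $m-1$ simulated ones. Like other Monte Carlo rank methods [2][3][4][5], it has finite-sample coverage. Two basic questions remain. The first is whether its regions can be as small as those based on the likelihood, since the distribution-free reference variables of [1] are only shown to be pointwise consistent. The second is how much simulation this requires, since every tested parameter costs at least $(m-1)n$ simulated observations.

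Earlier work suggests that a cost above $n$ is unavoidable. With $N$ independent simulations, moment matching inflates the variance by the factor $1+n/N$ [6]. The Fisher information bound has been attained under smoothness or approximation assumptions, with $N/n\to\infty$ and asymptotic guarantees [7][8][9]. The cost can be reduced by quasi-Monte Carlo seeds [10] or by pooling simulations across parameters [11], but the coverage is then no longer exact. Exact regions with the classical asymptotic shape are known in special models, such as linear regression [12].

We show that the possibility of fixing the seed, which is the central assumption of [1], changes the answer. Suppose that a *surrogate* guesses the output of the black box at each seed, and let $D_n\le n$ bound its expected total squared error over $n$ seeds. The surrogate is not trusted: coverage must hold even if all its guesses are wrong. Our main result (Theorem V.3) is that the cost of testing a parameter has the threshold
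$$\sqrt n+D_n .$$

- With any budget of larger order, there is a rank-based region whose coverage is exact for every black box and every $n$. It has the local power of the score test in every model that is differentiable in quadratic mean with nonsingular information. Under identifiability and continuity it coincides asymptotically, in volume, with the Wald ellipsoid.
- With any budget of smaller order, no valid test can guarantee local power above its level. Below $\sqrt n$ this holds even if the surrogate is perfect.

For example, every real-valued model simulated by inversion needs only $\omega_n\sqrt n$ calls per tested parameter, where $\omega_n\to\infty$ arbitrarily slowly. This includes the calls that build the surrogate. To our knowledge, no earlier black-box method combines exact coverage with efficiency using fewer simulations than observations.

The main tool is an algorithm that samples a noisy sum *exactly in distribution* while reading few of its terms. Correcting a cheap prediction by random checks is a standard idea [13][14]. Hiding a subsampling error inside logistic noise was proposed for Metropolis–Hastings tests [15][16], where it relies on a normal approximation. Exact subsampling methods for that problem obtain their savings from small bounds on the terms, known in advance [17][18]. Our algorithm needs only a trivial bound, and its cost is governed by the actual errors. For efficiency we use regularized moment matching, in the spirit of [7][19].

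## II. Kernels and Scores

### A. Kernel Features

Let $\mathcal X$ be a standard Borel space. Fix a measurable kernel $k$ with $k(x,x)\le1/4$ and a separable RKHS $\mathcal H$. We assume that $k$ is *characteristic*, meaning that different probability measures have different mean embeddings. Let $e_1,e_2,\dots$ be an orthonormal basis of $\mathcal H$, padded with zeros if the dimension is finite. By the reproducing property,
$$\sum_a e_a(x)^2\le\frac14,\qquad \rho(x,y)^2:=\|k(\cdot,x)-k(\cdot,y)\|_{\mathcal H}^2=\sum_a(e_a(x)-e_a(y))^2\le1. \tag{II.1}$$

**Lemma II.1.** *[20, Proposition 5] For every probability measure $\mathbb P$, the span of $1,e_1,e_2,\dots$ is dense in $L^2(\mathbb P)$.*

*Proof.* Suppose that $g\ne0$ is orthogonal to these functions. Normalizing $g^+\mathbb P$ and $g^-\mathbb P$ gives two different probability measures with the same embedding, a contradiction. □

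We write $|\cdot|$ for the Euclidean norm, $|v|_A=(v^{\mathrm T}Av)^{1/2}$, and $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. We will use Rosenthal's inequality in the following form.

**Lemma II.2.** *[21, Theorem 4.1] For independent centered random vectors $Y_i$ and $p\ge2$,*
$$\mathbb E\Big|\sum_iY_i\Big|^p\le C_p\Big[\Big(\sum_i\mathbb E|Y_i|^2\Big)^{p/2}+\sum_i\mathbb E|Y_i|^p\Big],$$
*where $C_p$ does not depend on the dimension.*

### B. Regular Models

Let $\Theta\subset\mathbb R^d$ be compact and let $\{\mathbb P_\theta\}_{\theta\in\Theta}$ be distributions on $\mathcal X$. The subscript $*$ refers to the true parameter $\theta^*$.

**Definition II.3.** *The model is regular at an interior point $\theta^*$ if the distributions near $\theta^*$ have densities $p_\theta$ with respect to a σ-finite measure, there is a score $s\in L^2(\mathbb P_*)^d$ with*
$$\big\|\sqrt{p_{\theta^*+t}}-\sqrt{p_*}-\tfrac12t^{\mathrm T}s\sqrt{p_*}\big\|_{L^2}=o(|t|), \tag{II.2}$$
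*and the Fisher information $\mathcal I=\mathbb E_*[ss^{\mathrm T}]$ is nonsingular.*

In this case $\mathbb E_*s=0$ [22, Theorem 7.2], and the total variation distance satisfies $\mathrm{TV}(\mathbb P_\theta,\mathbb P_*)=O(|\theta-\theta^*|)$. The remainder in (II.2) can vanish arbitrarily slowly, so we need an expansion that is uniform over test functions.

**Lemma II.4.** *In a regular model, as $t\to0$, uniformly over bounded measurable $f$,*
$$\big|\mathbb E_{\theta^*+t}f-\mathbb E_*f-t^{\mathrm T}\mathrm{Cov}_*(s,f)\big|\le o(|t|)\,\mathrm{Var}_*(f)^{1/2}+O(|t|^2)\,\|f\|_\infty .$$

*Proof.* Put $g=f-\mathbb E_*f$ and $v=\sqrt{p_{\theta^*+t}}-\sqrt{p_*}$, and let $r$ be the function inside the norm in (II.2). Then
$$\mathbb E_{\theta^*+t}f-\mathbb E_*f=\int g\,(2\sqrt{p_*}\,v+v^2)=t^{\mathrm T}\mathrm{Cov}_*(s,f)+2\int g\sqrt{p_*}\,r+\int gv^2 .$$
Apply the Cauchy–Schwarz inequality to the second term and $\int v^2=O(|t|^2)$ to the third. □

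## III. The Resampling Framework

### A. Black Boxes and Surrogates

A *black box* is a measurable map $G:\Theta\times[0,1)\to\mathcal X$, and $\mathbb P_\theta$ is the law of $G(\theta,\xi)$ for a uniform seed $\xi$. One *call* evaluates $G$ at a chosen parameter and seed. The original sample $X_1,\dots,X_n$ is i.i.d. from $\mathbb P_*$. We fix $\alpha\in(0,1)$.

**Definition III.1.** *A test of $\theta$ is a randomized algorithm that receives the sample, makes calls adaptively at arbitrary parameters and seeds, and then accepts or rejects. It is valid if, for every black box, it rejects with probability at most $\alpha$ when the sample comes from $\mathbb P_\theta$. It is exact if this probability always equals $\alpha$.*

We count calls per tested parameter because a valid procedure has to examine each parameter that it hopes to exclude. A test that never calls $G(\theta,\cdot)$ would not notice its replacement by $G(\theta^*,\cdot)$, so its power is at most $\alpha$.

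**Definition III.2.** *A surrogate is a measurable map $\tilde G:\Theta\times[0,1)\to\mathcal X$ whose evaluations are not counted as calls. Its error is*
$$D(\theta)=n\,\mathbb E\,\rho\big(G(\theta,\xi),\tilde G(\theta,\xi)\big)^2\in[0,n].$$

Section V-C shows how to build surrogates from the black box itself.

### B. Exact Sampling of a Noisy Sum

The reference variables will depend on an alternative sample only through sums of features. Computing such a sum requires all its terms. After a little noise is added, sampling it does not.

For $R\ge1$, let $f_R(z)=\frac1{8R}\operatorname{sech}^2\frac z{4R}$ be the logistic density with scale $2R$. Differentiation gives
$$|f_R'|\le \frac{f_R}{2R},\qquad |f_R''|\le \frac{f_R}{4R^2}. \tag{III.1}$$

**Lemma III.3.** *For $R\ge1$ and $|t|\le1$ there is a probability density $q_{R,t}\le\frac32f_R$ such that*
$$f_R(z-t)=\Big(1-\frac1R\Big)f_R(z)+\frac{1-t^2}R\,f_R(z-Rt)+\frac{t^2}R\,q_{R,t}(z-Rt). \tag{III.2}$$

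*Proof.* Write $f=f_R$. For $t=0$ take $q_{R,t}=f$. Otherwise put
$$F(z)=Rf(z+Rt-t)-(R-1)f(z+Rt),$$
so that $\int F=1$. With $y=z+Rt$,
$$F(z)-f(z)=R\big[f(y-t)-f(y)+tf'(y)\big]-\big[f(y-Rt)-f(y)+Rtf'(y)\big].$$
Both brackets are Taylor remainders on intervals within distance $R$ of $z$. On these intervals $f\le\sqrt e\,f(z)$ by (III.1). Hence
$$|F(z)-f(z)|\le\frac{Rt^2+R^2t^2}2\cdot\frac{\sqrt e\,f(z)}{4R^2}\le\frac{t^2}2f(z).$$
Thus $q_{R,t}=f+(F-f)/t^2$ lies between $f/2$ and $3f/2$ and integrates to one. Evaluating $F=(1-t^2)f+t^2q_{R,t}$ at $z-Rt$ gives (III.2). □

The identity describes how to shift a noise variable by an unknown $t$. We need to learn $t$ only with probability $1/R$. Moreover, except with probability $t^2/R$, the noise is still logistic afterwards and can be used again. We therefore keep a list of noise variables and pass to the next one when the current one is used up.

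Given $0<B\le K$, define
$$\sigma_0=0,\qquad R_\ell=B(1+\sigma_\ell/K)^{-2},\qquad\sigma_{\ell+1}=\sigma_\ell+R_\ell. \tag{III.3}$$
Let $\ell^*$ be the first index with $R_\ell<1$. It is finite, because $\sigma_\ell$ grows by at least one at each earlier index. Let $\nu_\ell$ be the convolution of $f_{R_\ell},\dots,f_{R_{\ell^*-1}}$, with $\nu_{\ell^*}=\delta_0$, and write $\nu=\nu_0$.

**Algorithm 1.** The inputs are known guesses $y_1,\dots,y_n$ and unread numbers $x_1,\dots,x_n$, with $t_i=x_i-y_i\in[-1,1]$. Start with the total $\sum_iy_i$ and with $\ell=0$. For $i=1,\dots,n$:

1. If $\ell=\ell^*$, read $x_i$ and add $t_i$ to the total.
2. Otherwise, do nothing with probability $1-1/R_\ell$. With probability $1/R_\ell$, read $x_i$ and add $R_\ell t_i$. In the latter case, with conditional probability $t_i^2$, also add a draw from $q_{R_\ell,t_i}$ and increase $\ell$ by one.

Finally, add a draw from $\nu_\ell$ and output the total.

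The draws from $q_{R,t}$ can be made by rejection sampling from $f_R$.

**Theorem III.4.** *For every input, the output of Algorithm 1 has exactly the law of $\sum_ix_i+E$, where $E\sim\nu$. Moreover, with $D=\sum_it_i^2$,*
$$\sum_{\ell<\ell^*}R_\ell^2\le2BK,\qquad \mathbb E[\text{number of reads}]\le\frac nB\Big(1+\frac{2D}K\Big)^2. \tag{III.4}$$

*Proof.* Let $a_i$ and $\ell_i$ be the total and the index after step $i$. Convolving (III.2) with $\nu_{\ell_{i-1}+1}$ gives the identity of measures
$$\mathbb E\big[\delta_{a_i}*\nu_{\ell_i}\mid\text{first }i-1\text{ steps}\big]=\delta_{t_i}*\delta_{a_{i-1}}*\nu_{\ell_{i-1}}.$$
This also holds trivially if $\ell_{i-1}=\ell^*$. By induction, the law of the output is $\mathbb E[\delta_{a_n}*\nu_{\ell_n}]=\delta_{\sum x_i}*\nu$.

The scales decrease, so $R_\ell^2\le R_\ell(\sigma_\ell-\sigma_{\ell-1})$ for $\ell\ge1$. Therefore
$$\sum_{\ell<\ell^*}R_\ell^2\le B^2+\int_0^\infty B(1+u/K)^{-2}\,\mathrm du\le2BK.$$

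Put $\Gamma_i=\sigma_{\ell_i}$. While $\ell<\ell^*$, step $i$ increases this quantity by $R_\ell\le B$ with probability $t_i^2/R_\ell$. Afterwards it stays constant. Hence
$$\mathbb E[\Gamma_i-\Gamma_{i-1}]\le t_i^2,\qquad\mathbb E[\Gamma_i^2-\Gamma_{i-1}^2]\le t_i^2\,(2\,\mathbb E\Gamma_{i-1}+B).$$
Summation gives $\mathbb E\Gamma_i\le\sum_{j\le i}t_j^2\le D$, and then $\mathbb E\Gamma_i^2\le D^2+BD$. The probability of reading $x_{i+1}$ is
$$\mathbb E\min\{1,1/R_{\ell_i}\}\le\frac1B\,\mathbb E\Big(1+\frac{\Gamma_i}K\Big)^2\le\frac1B\Big(1+\frac{3D}K+\frac{D^2}{K^2}\Big).$$
Summing over $i$ finishes the proof. □

### C. The Reference Variable

Choose an integer $m\ge2$ and a number $K\ge\sqrt n$, and put
$$\lambda=m^{-1/4},\qquad B=\frac n{m^2K},\qquad\varphi=(e_1,\dots,e_m)^{\mathrm T},\qquad\mu_\theta=\mathbb E_\theta\varphi .$$
Let $u_1,\dots,u_d$ be the standard basis of $\mathbb R^d$. A parameter $\theta$ is tested in three steps, which use independent randomness.

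*Step 1: the pilot.* Simulate $m$ observations at $\theta$, and $m$ at each point $\theta+\lambda u_a$, replacing a point outside $\Theta$ by $\theta$. Let $\hat\mu_0,\dots,\hat\mu_d$ be the empirical means of $\varphi$, and let $\hat\Sigma$ be its empirical covariance at $\theta$. Let $\hat J$ have the columns $(\hat\mu_a-\hat\mu_0)/\lambda$. Define
$$W=(\hat\Sigma+\lambda\,\mathrm{Id})^{-1}\hat J,\qquad\hat{\mathcal I}=\hat J^{\mathrm T}W,\qquad A=W\hat{\mathcal I}^{+}W^{\mathrm T}+\lambda\,\mathrm{Id},$$
where $+$ denotes the pseudoinverse. The first term of $A$ is an orthogonal projection multiplied on both sides by $(\hat\Sigma+\lambda\,\mathrm{Id})^{-1/2}$. Hence
$$\lambda|v|^2\le|v|_A^2\le(2/\lambda)|v|^2. \tag{III.5}$$

*Step 2: resampling.* Draw independent seeds $\xi_{ij}$ for $1\le i\le n$ and $1\le j<m$. For each $j$ and each $a\le m$, run Algorithm 1 independently on
$$x_i=e_a(G(\theta,\xi_{ij})),\qquad y_i=e_a(\tilde G(\theta,\xi_{ij})).$$
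These inputs are admissible by (II.1). The output divided by $\sqrt n$ is the $a$-th coordinate of a vector $V^{(j)}$. For the original sample put $V^{(0)}=n^{-1/2}(\sum_i\varphi(X_i)+E^{(0)})$, where $E^{(0)}\sim\nu^{\otimes m}$.

*Step 3: ranking.* With $\bar V=\frac1m\sum_{j=0}^{m-1}V^{(j)}$, the reference variables are
$$Z_\theta^{(j)}=|V^{(j)}-\bar V|_A^2 .$$
Let $r\in\{1,\dots,m\}$ be the ascending rank of $Z_\theta^{(0)}$, with ties broken uniformly at random. With an independent uniform $\zeta\in(0,1)$, define
$$\mathcal R_\theta=\frac{r-\zeta}m,\qquad\hat\Theta_n=\{\theta\in\Theta:\mathcal R_\theta\le1-\alpha\}.$$

All random inputs are drawn once and reused for every $\theta$, so membership in $\hat\Theta_n$ is jointly measurable. Apart from the noise, $Z^{(j)}_\theta/n$ is the squared Maximum Mean Discrepancy between sample $j$ and the pooled sample, for the learned kernel $\varphi(x)^{\mathrm T}A\varphi(y)$.

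**Theorem III.5.** *For every black box, surrogate, $n$ and $\theta^*$,*
$$\mathbb P(\theta^*\in\hat\Theta_n)=1-\alpha .$$
*For each $\theta$, the joint law of the sample and $\mathcal R_\theta$ does not depend on the surrogate, and depends on $G$ only through the distributions that it generates. The expected number of calls used to compute $\mathcal R_\theta$ is at most*
$$(d+1)m+4m^4K\big(1+D(\theta)/K\big)^2. \tag{III.6}$$

*Proof.* Condition on the sample, the seeds and the pilot, and apply Theorem III.4. It shows that
$$V^{(j)}=\frac1{\sqrt n}\Big(\sum_i\varphi(G(\theta,\xi_{ij}))+E^{(j)}\Big),\qquad j\ge1, \tag{III.7}$$
where $E^{(0)},\dots,E^{(m-1)}$ are i.i.d. from $\nu^{\otimes m}$ and independent of the conditioning variables. This proves the second claim.

If $\mathbb P_\theta=\mathbb P_*$, all $V^{(j)}$ are i.i.d. and independent of $A$. The reference variables are then exchangeable, so $r$ is uniform on $\{1,\dots,m\}$ and $\mathcal R_\theta$ is uniform on $(0,1)$.

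Each of the fewer than $m^2$ runs has squared error at most $D_j=\sum_i\rho(G(\theta,\xi_{ij}),\tilde G(\theta,\xi_{ij}))^2$. Here $\mathbb ED_j=D(\theta)$ and $\mathbb ED_j^2\le D(\theta)^2+D(\theta)$. By (III.4), the expected cost of a run is at most $4m^2K(1+D(\theta)/K)^2$. □

*Remark.* The surrogate may be chosen using the sample and preliminary calls, independently of the random inputs of Steps 1–3. The same proof applies, and (III.6) holds conditionally on this choice.

## IV. Asymptotic Behavior

Throughout this section the model is regular at $\theta^*$, $K=K_n\ge\sqrt n$ is arbitrary, and
$$m=m_n\to\infty,\qquad m^3\le n\ \text{ for large }n.$$
The growth of $m$ can be arbitrarily slow.

### A. Learning the Score

Call the pilot *good* if all $\hat\mu_a$ and $\hat\Sigma$ are within $m^{-2/5}$ of their population values, in the Euclidean and Frobenius norms respectively. Apply Lemma II.2 to $\varphi$ and $\varphi\varphi^{\mathrm T}$, and then Markov's inequality. For every $p\ge2$, uniformly in $\theta$, this gives
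$$\mathbb P(\text{the pilot is not good})\le C_pm^{-p/10}. \tag{IV.1}$$

**Lemma IV.1.** *Put $\hat s=W^{\mathrm T}\varphi$. Uniformly over $|\theta-\theta^*|\le m^{-1/2}$ and over good pilots,*
$$\mathrm{Var}_*(\hat s_a-s_a)\to0\ \ (a\le d),\qquad\|W\|=o(m^{1/8}),\qquad\hat{\mathcal I}\to\mathcal I,\qquad\mathrm{Cov}_\theta(\hat s)\to\mathcal I,$$
*and*
$$W^{\mathrm T}(\mu_\theta-\mu_*)=\mathcal I(\theta-\theta^*)+o(|\theta-\theta^*|). \tag{IV.2}$$

*Proof.* Let $M=\mathrm{Cov}_*(\varphi)+\lambda\,\mathrm{Id}$, $\hat M=\hat\Sigma+\lambda\,\mathrm{Id}$ and $J_a=\mathrm{Cov}_*(\varphi,s_a)$. The vector $w_a=M^{-1}J_a$ minimizes
$$\Psi_a(w)=\mathrm{Var}_*(w^{\mathrm T}\varphi-s_a)+\lambda|w|^2 .$$
Since $m\to\infty$ and $\lambda\to0$, Lemma II.1 gives $\Psi_a(w_a)\to0$. In particular $|w_a|_M$ is bounded.

Since $|\varphi|\le1/2$ and $\mathrm{TV}(\mathbb P_\theta,\mathbb P_*)=O(m^{-1/2})$, we have $\|\hat M-M\|=O(m^{-2/5})=o(\lambda)$. Hence
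$$\|M^{-1/2}\hat MM^{-1/2}-\mathrm{Id}\|\to0. \tag{IV.3}$$
For large $n$, the points $\theta$ and $\theta+\lambda u_a$ lie in $\Theta$, within $2\lambda$ of $\theta^*$. Apply Lemma II.4 at both points to $f=w^{\mathrm T}\varphi$. Uniformly in $w$,
$$|w^{\mathrm T}(\hat J_a-J_a)|\le o(1)\,\mathrm{Var}_*(f)^{1/2}+O(\lambda+m^{-2/5}/\lambda)\,|w|=o(1)\,|w|_M .$$
The last step uses $|w|\le m^{1/8}|w|_M$ and $m^{-2/5}/\lambda=m^{-3/20}$. Thus $|M^{-1/2}(\hat J_a-J_a)|\to0$, and the columns of $W$ satisfy
$$M^{1/2}W_a=(M^{-1/2}\hat MM^{-1/2})^{-1}M^{-1/2}\hat J_a=M^{1/2}w_a+o(1).$$
It follows that $\Psi_a(W_a)\to0$, which proves the first two claims.

By (IV.3), $\hat{\mathcal I}=W^{\mathrm T}\hat MW=\mathrm{Cov}_*(\hat s)+o(1)\to\mathcal I$. Replacing $\mathbb P_*$ by $\mathbb P_\theta$ changes the covariance by $O(\|\hat s\|_\infty^2m^{-1/2})=o(1)$. Finally, (IV.2) follows from Lemma II.4 with $f=\hat s_a$, because $\|\hat s\|_\infty|\theta-\theta^*|\to0$. □

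Write $Y^{(0)}=V^{(0)}-\sqrt n\mu_*$, and $Y^{(j)}=V^{(j)}-\sqrt n\mu_\theta$ for $j\ge1$. These vectors are centered, mutually independent, and independent of the pilot. Each coordinate of $E^{(j)}$ is a sum of independent logistic variables with $\sum_\ell R_\ell^2\le2n/m^2$. Lemma II.2 and (III.7) therefore give, for all $\theta$ and $j$,
$$\|E^{(j)}/\sqrt n\|_p\le C_pm^{-1/2},\qquad\|Y^{(j)}\|_p\le C_p. \tag{IV.4}$$

In the setting of Lemma IV.1, $W^{\mathrm T}E^{(j)}/\sqrt n\to0$ in every $L^p$. The rest of $W^{\mathrm T}Y^{(j)}$ is a centered, normalized sum of values of $\hat s$, where $\hat s$ has bounded covariance and $\|\hat s\|_\infty=o(\sqrt n)$. Another application of Lemma II.2 shows that, conditionally on a good pilot and for large $n$,
$$\big\||Y^{(j)}|_A\big\|_p\le C_p\qquad\text{if }|\theta-\theta^*|\le m^{-1/2}. \tag{IV.5}$$

### B. The Limit of the Rank

Let $F_d$ be the $\chi^2_d$ distribution function, and define
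$$\Delta_n=\frac1{\sqrt n}\sum_is(X_i),\qquad\hat\theta_n=\theta^*+\frac{\mathcal I^{-1}\Delta_n}{\sqrt n}.$$
Asymptotically efficient estimators agree with $\hat\theta_n$ up to $o_P(n^{-1/2})$ [22, Chapter 8]. In the next two proofs we use
$$T_j=|V^{(j)}-\sqrt n\mu_\theta|_A,\qquad b=|\bar V-\sqrt n\mu_\theta|_A,\qquad\Big|\sqrt{Z_\theta^{(j)}}-T_j\Big|\le b. \tag{IV.6}$$

**Theorem IV.2.** *For every $h\in\mathbb R^d$ and $\theta_n=\theta^*+h/\sqrt n$,*
$$\mathcal R_{\theta_n}=F_d\big(n|\theta_n-\hat\theta_n|_{\mathcal I}^2\big)+o_P(1).$$
*In particular, the probability of rejecting $\theta_n$ tends to the local power of the score test, $\mathbb P\big(\chi^2_d(h^{\mathrm T}\mathcal Ih)>F_d^{-1}(1-\alpha)\big)$, where the argument of $\chi_d^2$ is its noncentrality.*

*Proof.* By (IV.1), it suffices to condition on an arbitrary sequence of good pilots. Lemma IV.1 and (IV.4) give
$$W^{\mathrm T}(V^{(0)}-\sqrt n\mu_{\theta_n})=\Delta_n-\mathcal Ih+o_P(1).$$
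Together with Lindeberg's theorem, they also give $W^{\mathrm T}Y^{(1)}\xrightarrow{d}\mathcal N(0,\mathcal I)$. Since $\sqrt n|\mu_{\theta_n}-\mu_*|=O(1)$, the term $\lambda\,\mathrm{Id}$ in $A$ contributes $O_P(\lambda)$ to $T_0^2$ and $T_1^2$. Hence
$$T_0^2=n|\theta_n-\hat\theta_n|^2_{\mathcal I}+o_P(1),\qquad T_1^2\xrightarrow{d}\chi^2_d .$$

The variables $T_1,\dots,T_{m-1}$ are conditionally i.i.d. By the Dvoretzky–Kiefer–Wolfowitz inequality [23] and the continuity of $F_d$, their empirical distribution function converges uniformly in probability to $t\mapsto F_d(t^2)$ on $t\ge0$.

Independence and (IV.4) give $|\bar V-\sqrt n\mu_{\theta_n}|=O_P(m^{-1/2})$, so $b=O_P(m^{-3/8})$ by (III.5). By (IV.6), $r-1$ lies between the number of $j\ge1$ with $T_j<T_0-2b$ and the number with $T_j\le T_0+2b$. This proves the expansion. The power follows from $\Delta_n\xrightarrow{d}\mathcal N(0,\mathcal I)$. □

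### C. The Shape of the Region

We now compare the whole region, including distant parameters, with the Wald ellipsoid
$$\mathcal W_n=\{\theta\in\mathbb R^d:n|\theta-\hat\theta_n|^2_{\mathcal I}\le F_d^{-1}(1-\alpha)\},$$
whose volume is a constant times $n^{-d/2}$. No continuity of $G$ is required.

**Theorem IV.3.** *Suppose also that the mean embedding of $\mathbb P_\theta$ is continuous on $\Theta$, and that $\mathbb P_\theta\ne\mathbb P_*$ for $\theta\ne\theta^*$. Then*
$$n^{d/2}\,\mathbb E\,\mathrm{Vol}(\hat\Theta_n\,\triangle\,\mathcal W_n)\to0.$$

*Proof.* We first show that for some $c>0$ and all large $m$,
$$|\mu_\theta-\mu_*|\ge c|\theta-\theta^*|\qquad\text{on }\Theta. \tag{IV.7}$$
The left side is nondecreasing in $m$. The null spaces of the matrices $\mathrm{Cov}_*(\varphi,s)$ decrease with $m$, and their intersection is trivial by Lemma II.1 and the nonsingularity of $\mathcal I$. So one of these matrices is injective, and Lemma II.4 gives (IV.7) in an open ball around $\theta^*$. The rest of $\Theta$ is compact and is covered by the relatively open sets $\{\theta:\mu_\theta\ne\mu_*\}$, which increase with $m$. For some $m$, therefore, $|\mu_\theta-\mu_*|$ has a positive minimum there. This proves (IV.7).

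Suppose that $\theta\in\hat\Theta_n$ and $m$ is large. At least $\alpha m-1\ge\alpha m/2$ alternative reference variables are then at least $Z_\theta^{(0)}$. With $\bar T=\frac1m\sum_{j\ge1}T_j$, we obtain from (IV.6) that
$$T_0-b\le\frac2\alpha(\bar T+b),\qquad b\le\frac{T_0}m+\bar T.$$
For large $m$ these inequalities imply $T_0\le10\bar T/\alpha$. Thus acceptance implies
$$\sqrt n\,|\mu_\theta-\mu_*|_A\le|Y^{(0)}|_A+\frac{10}{\alpha m}\sum_{j\ge1}|Y^{(j)}|_A. \tag{IV.8}$$

Let $\pi_n(h)=\mathbb P(\theta^*+h/\sqrt n\in\hat\Theta_n)$ and take $p=11d$. Combining (IV.8) with (III.5), (IV.4), (IV.7) and Markov's inequality gives
$$\pi_n(h)\le C(\lambda|h|)^{-p}\qquad\text{for all }h\ne0 .$$
If $|h|\le m$, then $|\theta-\theta^*|\le m^{-1/2}$. For a good pilot, (IV.2) bounds the left side of (IV.8) below by a positive constant times $|h|$. Hence (IV.5) and (IV.1) give
$$\pi_n(h)\le C|h|^{-p}+Cm^{-p/10}\qquad\text{for }0<|h|\le m.$$
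Use the second bound for $|h|\le m$ and the first for $|h|>m$. For every $H>0$,
$$\int_{|h|>H}\pi_n(h)\,\mathrm dh\le C\big(H^{d-p}+m^{d-p/10}+m^{d-3p/4}\big).$$
This vanishes as $n\to\infty$ and then $H\to\infty$. The corresponding integral for $\mathcal W_n$ does too, since in the coordinate $h$ this set is a fixed ellipsoid translated by the tight sequence $\mathcal I^{-1}\Delta_n$.

By Fubini's theorem, the quantity in the statement equals
$$\int\mathbb P\big(\theta^*+h/\sqrt n\in\hat\Theta_n\triangle\mathcal W_n\big)\,\mathrm dh.$$
For each $h$ the integrand tends to zero by Theorem IV.2, since the noncentral $\chi^2_d$ law has no atoms. Dominated convergence on $|h|\le H$ completes the proof. □

## V. The Number of Calls

### A. A Lower Bound

We will compare two kinds of black boxes. The first permutes a small fraction of the seeds, which leaves the model unchanged. The second redirects a further fraction of order $n^{-1/2}$, which makes a false parameter almost true. Since a test can choose its seeds after seeing the data, we need a description of these maps under adaptive queries.

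Divide $[0,1)$ into $L$ equal intervals, called cells. Fix $\varepsilon>0$ and *rates* $w_c\in[\varepsilon,1]$. Independently for each cell $c$, put it in a class $\mathcal A$ with probability $\varepsilon$, in a class $\mathcal B$ with probability $w_c-\varepsilon$, and otherwise in neither. Define a random map $\tau$ of the cells as follows:

- on $\mathcal A$ it is a uniform random permutation;
- it sends each cell of $\mathcal B$ to an independent uniform cell of $\mathcal A$, provided that $\mathcal A$ is nonempty;
- it fixes all remaining cells.

The *ideal oracle* with rates $w$ repeats its answer to a repeated query. On a new query $c$, it *moves* $c$ with probability one if $c$ was returned by an earlier move, and with probability $w_c$ otherwise. A move returns an independent uniform cell. If there is no move, the answer is $c$. This oracle is defined for all rates in $[0,1]$.

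**Lemma V.1.** *Fix $\varepsilon$ and $n'$. For algorithms making at most $n'$ queries, the total variation distance between the transcripts under $\tau$ and under the ideal oracle tends to zero as $L\to\infty$, uniformly in the algorithm and the rates.*

*Proof.* We may fix the algorithm's randomness and assume that it repeats no query. Call an ideal run *clean* if each move returns a cell different from all cells queried or returned so far. This has probability at least $1-2n'^2/L$.

In a clean run, the moves form disjoint paths that avoid the unmoved queried cells. A given clean run with $v$ moves has probability $\Pi L^{-v}$, where
$$\Pi=\prod_{c\text{ queried, unmoved}}(1-w_c)\prod_{c\text{ starts a path}}w_c .$$
For $\tau$, consider the event that the unmoved queried cells are in neither class, the starting cells are in $\mathcal A\cup\mathcal B$, and the other $v$ cells of the paths are in $\mathcal A$. It has probability $\Pi\varepsilon^v$. On this event, given the classes, $\tau$ agrees with all the moves with probability at least $|\mathcal A|^{-v}$.

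The conditional mean of $|\mathcal A|$ on this event is at most $\varepsilon L+2n'$. By Jensen's inequality, $\tau$ produces the transcript with probability at least
$$\Pi L^{-v}\big(1+2n'/(\varepsilon L)\big)^{-n'}.$$
Summing over the clean runs proves the claim. □

For a black box $G_0$, let $\mathcal G_n(G_0,D)$ be the class of black boxes that generate the same distributions as $G_0$ and for which the surrogate $G_0$ has error at most $D$ at every parameter. In the next theorem the tests may use complete knowledge of $G_0$, $\theta^*$ and $h$.

**Theorem V.2.** *Let the model of $G_0$ be regular at $\theta^*$, and let $\theta_n=\theta^*+h/\sqrt n$. Suppose that $0\le D_n\le n$ and $N_n=o(\sqrt n+D_n)$. For every sequence of valid tests of $\theta_n$ there are $G_n\in\mathcal G_n(G_0,D_n)$ such that, with black box $G_n$ and a sample from $\mathbb P_*$,*
$$\limsup_{n\to\infty}\ \mathbb P(\text{the test rejects after at most }N_n\text{ calls})\le\alpha.$$
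*If $N_n=o(\sqrt n)$, one can take $G_n=G_0$.*

*Proof.* Make the test accept whenever it would exceed $N=N_n$ calls. It remains valid. Put
$$\varepsilon=\frac{\max\{D_n,\sqrt n\}}{2n}\le\frac12,\qquad\text{so that }N=o(n\varepsilon).$$

*A bounded change of distribution.* Fix $\eta>0$ and a bounded function $g$ with $\mathbb E_*(g-h^{\mathrm T}s)^2\le\eta^2$. Put $g_n=g-\mathbb E_{\theta_n}g$ and $\Lambda=2\|g\|_\infty$. For large $n$, $\mathbb Q=(1-g_n/\sqrt n)\mathbb P_{\theta_n}$ is a probability measure. By (II.2), its density $q$ satisfies
$$\sqrt n(\sqrt q-\sqrt{p_*})\to\tfrac12(h^{\mathrm T}s-g+\mathbb E_*g)\sqrt{p_*}\qquad\text{in }L^2.$$
Consequently, for large $n$,
$$\mathrm{TV}(\mathbb Q^n,\mathbb P_*^n)\le\sqrt n\,\|\sqrt q-\sqrt{p_*}\|_{L^2}\le\eta. \tag{V.1}$$

Fix such an $n$ with $\sqrt n\ge4\Lambda$. We write $o_L(1)$ for terms that vanish as $L\to\infty$ with $n$ fixed. Define $G^\tau(\theta_n,u)=G_0(\theta_n,u')$, where $u'$ is obtained by translating $u$ from its cell $c$ to the cell $\tau(c)$. At other parameters put $G^\tau=G_0$. Each call to $G^\tau$ needs at most one query to $\tau$.

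Let $\beta$ be the rejection probability when the sample comes from $\mathbb P_*$ and these queries are answered by the ideal oracle with constant rate $\varepsilon$. We bound $\beta$ using validity.

*The null experiment.* Let $\gamma_c$ be the average of $g_n(G_0(\theta_n,\cdot))$ over the cell $c$. Then $|\gamma_c|\le\Lambda$ and $\sum_c\gamma_c=0$. Draw $\tau$ with the rates
$$w_c=\varepsilon+\frac{\Lambda+\gamma_c}{\sqrt n},\qquad\text{whose average is }\bar w=\varepsilon+\frac\Lambda{\sqrt n}.$$
Run the test with the box $G^\tau$ and a sample generated by $G^\tau(\theta_n,\cdot)$. Validity holds for each $\tau$, so the rejection probability is at most $\alpha$.

Generating the sample takes $n$ queries at independent uniform cells $c_i$. By Lemma V.1, we may run the entire experiment with the ideal oracle, at an error $o_L(1)$. Let $F_i$ indicate that $c_i$ is moved, and let $y_i$ be the answer. Then $X_i$ is the value of $G_0(\theta_n,\cdot)$ at a uniform point of $y_i$.

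We simplify this experiment once more. Make the triples $(c_i,F_i,y_i)$ independent copies of the first one. Give the test a new ideal oracle with rates $w$, in which the coin for moving $y_i$ is replaced by $F_i$, using the smallest index if several $y_i$ coincide. The two experiments can be coupled to agree unless one of the following occurs:

- two different triples share a cell;
- a move during the test returns a cell of some triple;
- the test queries a cell $c_i$ with $F_i=1$.

The first two events have probability $O((n+N)^2/L)$. In the simplified experiment, given all $(F_i,y_i)$, the cells $c_i$ with $F_i=1$ are independent of the test's run. Their point masses are $w_c/(L\bar w)\le1/(\varepsilon L)$. So the third event has probability at most $nN/(\varepsilon L)$, and the total error is $o_L(1)$.

In the simplified experiment,
$$\mathbb P(y_i=c,F_i=0)=\frac{1-w_c}L,\qquad\mathbb P(y_i=c,F_i=1)=\frac{\bar w}L .$$
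Thus $\mathbb P(y_i=c)=(1-\gamma_c/\sqrt n)/L$. Cell averages of an integrable function converge to it in $L^1$, so the law of the sample converges to $\mathbb Q^n$ in total variation.

Given the sample and the $y_i$, the test faces an ideal oracle whose rate is $\bar w/(1-\gamma_c/\sqrt n)$ at the cells $c=y_i$, and $w_c$ elsewhere. All these rates are within $3\Lambda/\sqrt n$ of $\varepsilon$. Each query therefore contributes at most
$$\frac{9\Lambda^2/n}{\varepsilon(1-\varepsilon)}\le\frac{18\Lambda^2}{n\varepsilon}$$
to the Kullback–Leibler divergence from the oracle with constant rate $\varepsilon$. The chain rule, Pinsker's inequality and (V.1) yield
$$\beta\le\alpha+\eta+3\Lambda\sqrt{N/(n\varepsilon)}+o_L(1). \tag{V.2}$$

*The alternative.* If $D_n\ge\sqrt n$, draw $\tau$ with constant rate $\varepsilon$. It is a permutation, so $G^\tau$ generates exactly the same distributions as $G_0$. With probability $1-o_L(1)$ we have $|\mathcal A|/L\le2\varepsilon=D_n/n$. On this event $G^\tau\in\mathcal G_n(G_0,D_n)$, because $\rho\le1$. By Lemma V.1, some member of this class has rejection probability at most $\beta+o_L(1)$.

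If $D_n<\sqrt n$, the ideal oracle makes no move with probability at least $1-N\varepsilon$. The rejection probability under $G_0$ is then at most $\beta+N/(2\sqrt n)$, and the last term tends to zero along these $n$.

Let $L\to\infty$, then $n\to\infty$, and then $\eta\to0$ in (V.2). The infimum of the rejection probability over the class has upper limit at most $\alpha$, which proves the first claim. The case $D_n=0$ of the argument proves the second. □

### B. The Threshold

**Theorem V.3.** *Let $0\le D_n\le n$, and let $N_n$ be a sequence of budgets.*

*I.) If $N_n/(\sqrt n+D_n)\to\infty$, then $m$ and $K$ can be chosen from $n,D_n,N_n$ alone so that:*

- *the coverage of $\hat\Theta_n$ is exactly $1-\alpha$ for every black box, surrogate and $n$;*
- *Theorems IV.2 and IV.3 apply to every model satisfying their assumptions;*
- *parameters with $D(\theta)\le D_n$ are tested with $o(N_n)$ expected calls, uniformly.*

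*II.) Let $N_n/(\sqrt n+D_n)\to0$, and let the model of $G_0$ be regular at $\theta^*$. Consider valid tests of $\theta^*+h/\sqrt n$ that use at most $N_n$ expected calls on $\mathcal G_n(G_0,D_n)$. Along some sequence of black boxes in these classes, their power is at most $\alpha+o(1)$.*

*Proof.* For I, take $K=\sqrt n+D_n$ and let $m\to\infty$ so slowly that $m^4=o(N_n/K)$ and eventually $m^3\le n$. Then apply Theorem III.5 and Section IV. For II, choose $N_n'$ with $N_n=o(N_n')$ and $N_n'=o(\sqrt n+D_n)$. By Markov's inequality, more than $N_n'$ calls are made with probability $o(1)$, so Theorem V.2 applies. □

By Theorem III.5, the power in part I is the same for all members of $\mathcal G_n(G_0,D_n)$. The two parts therefore match over the same classes.

*Remark.* A worst-case budget can be enforced by accepting $\theta$ when $N_n$ calls have been used. The resulting test is valid, though possibly conservative. It has the same limiting local power wherever $D(\theta)\le D_n$.

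*Remark.* Not knowing the surrogate's error costs at most a logarithm. Replace the exponent $-2$ in (III.3) by $-1$. The proof of Theorem III.4 then gives at most $(n/B)(1+D/K)$ expected reads. For $B\ge1$, the integral in that proof can be stopped at $K(B-1)$, so $\sum R_\ell^2\le BK(1+\log B)$. For $B<1$ there is no noise. Take $K=\sqrt n$ and $B=\sqrt n/(m^2\log(en))$. Then $\sum R_\ell^2\le n/m^2$, which is all that Section IV needs from the scales. At every $\theta$, the expected cost is at most
$$(d+1)m+m^4\log(en)\big(\sqrt n+D(\theta)\big).$$

### C. Constructing Surrogates

The examples of black boxes in [1] are inverse distribution functions and neural generators. In both cases the surrogate can come from the black box itself. Let $\omega_n\to\infty$ be arbitrary, take $K=\sqrt n$, and let $m\to\infty$ with $m^4=o(\omega_n)$ and eventually $m^3\le n$.

**Corollary V.4.** *Let $\mathcal X=\mathbb R$. There is a single procedure that is exact for every black box, satisfies Theorems IV.2 and IV.3, and tests $\theta$ with $o(\omega_n\sqrt n)$ expected calls in total whenever $G(\theta,\cdot)$ is monotone on $(0,1)$. For no regular model can a valid test with $o(\sqrt n)$ expected calls have limiting local power above $\alpha$.*

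*Proof.* Use the kernel $k(x,y)=\frac14\exp(-|\arctan x-\arctan y|)$. It is characteristic because the Laplace kernel is characteristic and $\arctan$ is injective. It satisfies $\rho(x,y)^2\le\frac12|\arctan x-\arctan y|$.

Call $G(\theta,\cdot)$ at the midpoints of $\lceil\sqrt n\rceil$ equal cells, and use the resulting step function as the surrogate. By monotonicity, the oscillations of $\arctan G(\theta,\cdot)$ over the open cells sum to at most $\pi$. Hence $D(\theta)\le\pi\sqrt n/2$, and (III.6) gives the cost. The last claim follows from Theorem V.2 and Markov's inequality. □

**Corollary V.5.** *Suppose that $\mathbb E\rho(G(\theta,\xi),G(\theta',\xi))^2\le C|\theta-\theta'|^\kappa$ for some $\kappa>0$. Let $\tilde\theta$ be any preliminary estimate, independent of the random inputs of Steps 1–3. After a one-time cost of $(m-1)n$ calls, each $\theta$ within $O(n^{-1/(2\kappa)})$ of $\tilde\theta$ can be tested with $o(\omega_n\sqrt n)$ expected calls.*

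*Proof.* Take $\tilde G(\theta,\xi)=G(\tilde\theta,\xi)$. Only its values at the seeds $\xi_{ij}$ are needed, and these are computed once and stored. In the stated neighborhood $D(\theta)=O(\sqrt n)$, so (III.6) applies. □

With a Gaussian kernel, every generator that is Lipschitz in $\theta$ in mean square has $\kappa=2$, whatever the dimension of its latent noise. One stored set of resamples then serves a ball with radius of order $n^{-1/4}$, which is much larger than the Wald ellipsoid.

## VI. Conclusion

Some questions remain open. The observations here are i.i.d., while the framework of [1] also allows time series. The region converges in volume, and we make no claim about its Hausdorff distance from the ellipsoid. We count black-box calls rather than arithmetic operations, and the factor $m^4$ has not been optimized for practical sample sizes. We have also not determined the best power for budgets of exactly the order $\sqrt n+D_n$.

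We have shown that resampling and ranking can attain the Fisher information bound without a likelihood, while keeping exact coverage for every generator. When seeds can be fixed, most of each alternative sample need not be generated. The required number of calls per tested parameter has the threshold $\sqrt n+D_n$, and the term $\sqrt n$ cannot be removed even with a perfect surrogate.
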